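# Global identifiability of partial-mastery cognitive diagnostic models, with and without pure items

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial-mastery cognitive diagnostic models (PM-CDMs) describe each subject by continuous mastery scores that follow a Gaussian copula model. The existing identifiability theory requires pure items for every attribute and a known $Q$-matrix, and it concerns finite-to-one recovery at almost all parameter values.

We establish one-to-one recovery at every parameter value and show that pure items are not needed. If each row of $Q$ occurs sufficiently often, the PM-DINA and additive models are globally identifiable if and only if the columns of $Q$ are distinct and nonzero. Within this class of designs, the number of attributes and $Q$ itself are also identified. For general PM-CDMs, the same condition identifies the number of attributes and the copula parameters everywhere, and the item parameters whenever the correlation graph is connected. The proof continues a truncated Laplace transform around complex hyperplanes attached to the columns of $Q$. The required number of repetitions is finite but not explicit. For short tests we give explicit conditions. In particular, if items are allowed to ignore attributes listed in $Q$, four pure items per attribute are necessary and sufficient.

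## 1 Introduction

Cognitive diagnostic models (CDMs) explain test responses through a small number of skills, each of which is either mastered or not (Junker and Sijtsma, 2001; de la Torre, 2011). A $Q$-matrix records which skills each item requires. Shang et al. (2021) introduced partial-mastery CDMs (PM-CDMs), in which each skill is mastered to a degree between 0 and 1. An intermediate success rate can then come from partial mastery or from guessing and slipping. The parameters are interpretable only if the response distribution separates these explanations.

For binary attributes, much is known about identifiability. Xu (2017) gave global conditions based on two pure items and one further item per attribute. Gu and Xu (2019) found the necessary and sufficient condition for the DINA model. It includes a pure item for every attribute, without which the class probabilities are unidentified at any test length. Later work covers generic identifiability (Gu and Xu, 2020), the benefit of latent dependence (Gu, 2024), and recovery of the latent structure when pure items are missing (Lee and Gu, 2025; Lin and Xu, 2026).

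The closest work to ours is Wu, Martinková and Erosheva (2026), who began the study of PM-CDMs. For $K\ge2$ attributes, they state that the parameterization is generically finite-to-one when every attribute has two pure items and some attribute has a third. They ask whether global identifiability can be obtained and whether the pure-item requirement can be weakened.

This paper answers both questions. When each item type is represented often enough, global identifiability of the PM-DINA and additive models requires only that every attribute be measured and that no two attributes be measured by exactly the same items. Thus $p$ item types can identify $2^p-1$ arbitrarily correlated attributes. We also determine the exact number of pure items needed on the parameter space of Wu et al. (2026), which is four per attribute.

Section 2 defines the models. Section 3 collects two tools and describes an invariance that obstructs a purely algebraic approach. Section 4 states and proves the main results. Section 5 treats short additive and DINA tests and two real $Q$-matrices, and Section 6 discusses limitations.

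## 2 Model Formulation

### 2.1 Cognitive Diagnostic Models

A test has binary responses $y_1,\dots,y_J$ and $K$ attributes. The matrix $Q=(q_{jk})\in\{0,1\}^{J\times K}$ has nonzero rows, and $q_{jk}=1$ means that item $j$ requires attribute $k$. An item is *pure* if it requires exactly one attribute.

The item parameters $\Theta=(\theta_{j,\alpha})$ are the success probabilities of the profiles $\alpha\in\{0,1\}^K$. As in Wu et al. (2026), we always impose the *basic constraints*: $\theta_{j,\alpha}$ depends only on the required attributes, is nondecreasing in $\alpha$, and is not constant if item $j$ is pure.

These constraints allow a multi-attribute item to ignore some of its attributes. The following standard condition (Xu and Shang, 2018) excludes this:

$$\theta_{j,\mathbf 1}>\theta_{j,\mathbf 1-e_k}\quad\text{whenever }q_{jk}=1. \tag{M}$$

### 2.2 Partial-Mastery Cognitive Diagnostic Models

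The mastery scores are $d_k=\Phi(z_k)$, where $z\sim N(\mu,\Sigma)$, the matrix $\Sigma=(\sigma_{kl})$ is positive definite, and $\Phi$ is the standard normal distribution function, with density $\phi$. Given $d$, the responses are independent with success probabilities

$$\theta_j(d)=\sum_{\alpha}\theta_{j,\alpha}\prod_{k}d_k^{\alpha_k}(1-d_k)^{1-\alpha_k}.$$

Each response function $\theta_j$ is *multi-affine*, meaning of degree at most one in each variable. The response distribution is equivalent to the moments

$$\mathbb E\prod_{j\in B}y_j=\mathbb E\prod_{j\in B}\theta_j(d),\qquad B\subseteq\{1,\dots,J\}. \tag{2.1}$$

Without further restrictions this is the PM-GDINA model. The PM-DINA model has $\theta_j(d)=g_j+c_j\prod_k d_k^{q_{jk}}$. The additive model (Cárdenas-Hurtado et al., 2025) has $\theta_j(d)=\delta_{j0}+\sum_k\delta_{jk}q_{jk}d_k$.

The *correlation graph* joins $k$ and $l$ when $\sigma_{kl}\neq0$. An attribute with no neighbor is *isolated*. The graph defined in the same way by $\Sigma^{-1}$ has the same connected components.

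## 3 Preliminaries

### 3.1 Notions of Identifiability

A model is *identifiable at* a parameter point if no other point of the model gives the same response distribution. It is *globally identifiable* if this holds at every point. Throughout, bars mark a second parameter point with the same response distribution as the first.

### 3.2 Sign Changes and Moments

A *sigmoid* is a function $f(t)=a+b\,\Phi(\mu+\sigma t)$ with $b>0$ and $\sigma\ne0$. An increasing sigmoid determines its four parameters. Let $Z$ be standard normal. The next lemma uses the classical relation between moments and crossings (Karlin and Studden, 1966). Lord (1965) used four moments for the same purpose in the four-parameter beta true-score model.

**Lemma 1.** *Let $f\neq\bar f$ be sigmoids.*

*(i) The difference $f-\bar f$ has at most three zeros in $[-\infty,\infty]$.*

*(ii) If both are increasing and $f-\bar f$ has fewer than $n$ real zeros, then the first $n$ moments of $f(Z)$ and $\bar f(Z)$ are not all equal.*

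*In particular, four moments determine an increasing sigmoid.*

*Proof.* (i) If $f'\equiv\bar f'$, the difference is a nonzero constant. Otherwise $f'=\bar f'$ has at most two solutions, because both derivatives have constant sign and $\log|f'/\bar f'|$ is a polynomial of degree at most two. Apply Rolle's theorem.

(ii) Let $t_1,\dots,t_r$, with $r<n$, be the sign changes of $f-\bar f$, and let $p$ be a polynomial with $p'(x)=\prod_i(x-f(t_i))$. Both $f(t)-f(t_i)$ and $\bar f(t)-f(t_i)$ have the sign of $t-t_i$. Hence $p(f(t))-p(\bar f(t))$ has the sign of $(f-\bar f)(t)\prod_i(t-t_i)$, which is constant and nonzero outside a finite set. So $\mathbb E\,p(f(Z))\ne\mathbb E\,p(\bar f(Z))$. ∎

For increasing sigmoids $f,g$ and a standard bivariate normal pair with correlation $\rho$, Gaussian integration by parts gives

$$\frac{\partial}{\partial\rho}\operatorname{Cov}\big(f(Z_1),g(Z_2)\big)=\mathbb E\,f'(Z_1)g'(Z_2)>0. \tag{3.1}$$

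The covariance therefore has the sign of $\rho$, and it determines $\rho$ once $f$ and $g$ are known.

### 3.3 Reduction to Finitely Many Moments

When moments are polynomial in the parameters, Hilbert's basis theorem shows that finitely many of them determine the rest (Belkin and Sinha, 2010). Our moments are not polynomial, so we use o-minimality, as Sontag (2002) did for analytic families. We need two published facts about the Pfaffian closure $\mathcal R$ of the real field.

- It is o-minimal, defines the exponential function, and contains every Rolle leaf of a definable 1-form (Speissegger, 1999). In particular, an analytic function on a connected definable open set is definable if its gradient is.
- Every set definable in $\mathcal R$ is a finite union of definable cells that are connected real-analytic submanifolds (Lion and Speissegger, 2000).

**Lemma 2.** *For all $K_0$ and $p$ there is an integer $n_1$ with the following property. Let $d,\bar d$ be mastery vectors of dimensions at most $K_0$. Let $R,\bar R$ be multi-affine polynomials, and let $F,\bar F$ be multi-affine maps into $\mathbb R^{p'}$, where $p'\le p$. If*

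$$\mathbb E\big[R(d)F(d)^a\big]=\mathbb E\big[\bar R(\bar d)\bar F(\bar d)^a\big] \tag{3.2}$$

*holds for all multi-indices with $|a|\le n_1$, then it holds for all $a$.*

*Proof.* Let $O_r(b,C)$ be the probability that an $N(b,C)$ vector in $\mathbb R^r$ has positive coordinates. This function is analytic for positive definite $C$. Its derivative in $b_i$ is a normal density times $O_{r-1}$ evaluated at rational functions of $(b,C)$. Its derivatives in $C$ are constant multiples of second derivatives in $b$ (Plackett, 1954). By induction, $O_r$ is definable in $\mathcal R$.

With independent standard normal $\epsilon_{ki}$, we have

$$\mathbb E\prod_k d_k^{a_k}=P(z_k>\epsilon_{ki}\text{ for all }k\text{ and }i\le a_k).$$

Fix the dimensions, for which there are finitely many choices. The difference $D_a$ of the two sides of (3.2) is then a definable analytic function of the polynomial coefficients and the two sets of copula parameters.

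We claim that on any definable set $X$ of parameters, finitely many $D_a$ have the same common zeros as all of them. We use induction on $\dim X$ and may assume that $X$ is a cell. If every $D_a$ vanishes on $X$, there is nothing to prove. Otherwise, by analyticity, some $D_a$ has a zero set in $X$ with empty relative interior. That set has smaller dimension, and the induction hypothesis applies to it. Taking $X$ to be the whole parameter space proves the lemma. ∎

### 3.4 Identifiability Problem for PM-CDMs

The substitution $d_k=a_k+b_k\bar d_k$ preserves multi-affinity. By (2.1), a change in the origin and unit of a mastery score can therefore be absorbed by the item parameters. Only the shape of the mastery distribution can exclude it.

This affects the proof of Wu et al. (2026). Their five-item submodel is parameterized by ten item parameters and eleven free class probabilities. These probabilities are linearly equivalent to the moments $\mathbb E\,d_1^ad_2^b$ with $a\le3$ and $b\le2$. The four-parameter substitution acts on these 21 parameters with four-dimensional orbits and fixes the response distribution. The Jacobian therefore has rank at most 17, whereas that proof uses rank 21. This does not refute their generic conclusions, but we do not rely on them.

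The ambiguity can persist under the Gaussian copula.

**Proposition 1.** *Suppose attribute $k$ is isolated and at most three response functions depend on $d_k$. Suppose these items have probabilities in $(0,1)$ that increase strictly in each required attribute. Then the parameter point lies on a curve of points with the same response distribution. Additive items remain additive along the curve.*

*Proof.* By (2.1), the law of $d_k$ enters only through its first three moments. Let $\dot f$ be the derivative of an increasing sigmoid $f$ in a nonzero direction of $(a,b,\mu,\sigma)$. Then $\dot f\not\equiv0$, and $\dot f'$ is a Gaussian function times a polynomial of degree at most two. Thus $\dot f$ has at most three zeros. Placing the roots of a polynomial $p$ at the values of $f$ where $\dot f$ changes sign gives $\mathbb E[\dot f(Z)p(f(Z))]\ne0$ with $\deg p\le3$.

The first four moments are therefore local coordinates for $(a,b,\mu,\sigma)$. In particular, the first three are constant on a curve through $(0,1,\mu_k,\sqrt{\sigma_{kk}})$. Along this curve, substitute $d_k=a+b\bar d_k$ in the response functions. The strict constraints remain valid nearby. The pair $(\mu,\sigma)$ varies along the curve, because for fixed $(\mu,\sigma)$ two moments determine $(a,b)$. ∎

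Hence the five-item submodel is not globally identifiable, and neither is the design $Q=(I_K,I_K,I_K)^T$.

## 4 Main Identifiability Results

### 4.1 Main Theorems

Call $Q$ *$n$-fold* if each of its rows occurs at least $n$ times. Items with the same row may have different parameters.

**Theorem 1.** *For every $K_0$ there is an integer $n_0$ with the following property. Consider two PM-CDMs for the same items. Suppose each has at most $K_0$ attributes, satisfies (M), and has an $n_0$-fold $Q$-matrix with distinct nonzero columns. If their response distributions agree, then after relabeling the attributes of the second model,*

$$K=\bar K,\qquad \mu=\bar\mu,\qquad \Sigma=\bar\Sigma.$$

*Moreover, $Q=\bar Q$ and $\Theta=\bar\Theta$ if one of the following holds:*

*(a) both models are PM-DINA;*

*(b) both models are additive;*

*(c) the correlation graph of $\Sigma$ is connected.*

*If the two models have the same $Q$-matrix from the start, no relabeling is needed.*

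**Corollary 1.** *Let $Q$ be known and $n_0$-fold, with $K\le K_0$, and impose (M). The following are equivalent.*

1. *The columns of $Q$ are distinct and nonzero.*
2. *The PM-DINA model is globally identifiable.*
3. *The additive model is globally identifiable.*
4. *The pair $(\mu,\Sigma)$ is globally identifiable in the PM-GDINA model.*

Sufficiency of the first condition is Theorem 1. It is necessary because an attribute with a zero column has no effect, and two attributes with equal columns can be exchanged.

For example, sufficiently many PM-DINA items of the two types $(1,0,1)$ and $(0,1,1)$ identify all nine copula parameters of three attributes, together with all item parameters. Here $Q$ has no pure item and has rank two.

The second theorem applies at every test length, on the larger parameter space without (M).

**Theorem 2.** *Let $Q$ be known. Under the basic constraints, the PM-GDINA model is globally identifiable if and only if every attribute has at least four pure items.*

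The proof of Theorem 1 has four steps. Step 1 recovers the joint law of a few response functions. This law may be a low-dimensional image of the law of $d$. Step 2 recovers the lost dimensions by analytic continuation: each column of $Q$ gives a complex hyperplane, and winding around it moves one latent coordinate while leaving the others unchanged. Step 3 identifies $(K,\mu,\Sigma)$, and Step 4 identifies the items. Theorem 2 is proved in Section 4.6.

### 4.2 Step 1: From Responses to the Law of the Response Functions

Put $p=2^{K_0+1}$, take $n_1$ from Lemma 2, and set $n_0=(n_1+1)p+1$.

Attach to item $j$ the pair of polynomials $(\theta_j,\bar\theta_j)$. These pairs lie in a vector space of dimension at most $p$. Choose a set $\mathcal B_1$ of items whose pairs form a basis for the span of all pairs. Choose $\mathcal B_2$ in the same way among the remaining items, and continue up to $\mathcal B_{n_1+1}$. This uses fewer than $n_0$ items. Hence there is a set $A$ of at most $p$ unused items in which every row of $Q$ and every row of $\bar Q$ occurs. Write $\theta_A=(\theta_j)_{j\in A}$.

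**Lemma 3.** *Let $(R,\bar R)$ be $(1,1)$, or $(\theta_j,\bar\theta_j)$ for any item $j$. For every bounded measurable $G$,*

$$\mathbb E\big[R(d)\,G(\theta_A(d))\big]=\mathbb E\big[\bar R(\bar d)\,G(\bar\theta_A(\bar d))\big].$$

*Proof.* For $l\in A$, the pair $(\theta_l,\bar\theta_l)$ lies in the span of each $\mathcal B_i$. So a single linear combination of the responses to $\mathcal B_i$ has conditional mean $\theta_l(d)$ in the first model and $\bar\theta_l(\bar d)$ in the second. At least $n_1$ of the sets $\mathcal B_i$ avoid item $j$. Multiply such combinations from different sets, and multiply by $y_j$ if $R=\theta_j$. Conditional independence gives (3.2) with $F=\theta_A$ and $\bar F=\bar\theta_A$, for $|a|\le n_1$. By Lemma 2 it holds for all $a$. Moments determine compactly supported signed measures. ∎

For $j\in A$, the values $\theta_j(\mathbf 0)$ and $\theta_j(\mathbf 1)$ are the endpoints of the support of $\theta_j(d)$, so they agree in the two models. Put $x=\mathbf 1-d$ and

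$$\vartheta_j(x)=\theta_j(\mathbf 1)-\theta_j(\mathbf 1-x)=\sum_k\lambda_{jk}x_k+(\text{terms of degree}\ge2),\qquad j\in A.$$

Lemma 3 then holds with $\vartheta=(\vartheta_j)_{j\in A}$ in place of $\theta_A$. From now on we regard $R$ as a polynomial in $x$.

By (M), $\lambda_{jk}>0$ if $q_{jk}=1$, and $\lambda_{jk}=0$ otherwise. The linear forms

$$w_k(s)=\sum_{j\in A}\lambda_{jk}s_j,\qquad s\in\mathbb C^A,$$

have distinct nonempty supports, so their kernels $h(k)$ are distinct hyperplanes. Define $\bar w_l$ and $\bar h(l)$ likewise, and let $\mathcal H$ be the set of all hyperplanes from the two models. Monotonicity gives

$$s\cdot\vartheta(x)\ge\max_k w_k(s)x_k\qquad\text{for }s\in(0,\infty)^A,\ x\in[0,1]^K. \tag{4.1}$$

### 4.3 Step 2: Analytic Continuation near Full Mastery

Below, $c$ and $C$ are positive constants that may change from line to line. Every construction is made for both models.

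#### 4.3.1 The Density in Logarithmic Coordinates

Put $v_k=-\log x_k=-\log\Phi(-z_k)$, and let

$$m(z)=\frac{\Phi(-z)}{\phi(z)}=\int_0^\infty e^{-zt-t^2/2}\,dt.$$

By Watson's lemma, $m(z)\sim z^{-1}$ and $m'(z)=zm(z)-1\sim-z^{-2}$ as $z\to\infty$ in $|\arg z|\le3\pi/8$. With $\zeta=z^2/2$, the relation between $v$ and $z$ is

$$v=\zeta+\tfrac12\log2\pi-\log m(\sqrt{2\zeta})=\zeta+O(\log|\zeta|).$$

Rouché's theorem on the disc $|\zeta-v|\le|v|/2$ shows that the inverse function $z(v)$ extends holomorphically to a half-plane $\operatorname{Re}v>v_0$. There $z'(v)=m(z(v))\ne0$, and $z(v)=\sqrt{2v}+o(1)$ as $|v|\to\infty$.

Write $H=\Sigma^{-1}$ and $z_k=z(v_k)$. The density of $(v_1,\dots,v_K)$ is

$$\psi(v)=\det(2\pi\Sigma)^{-1/2}\exp\!\big(-\tfrac12(z-\mu)^TH(z-\mu)\big)\prod_k m(z_k).$$

It is holomorphic and nonzero on the product of these half-planes. Since $(\operatorname{Re}\sqrt{2v})^2\ge2\operatorname{Re}v$ and $(\operatorname{Im}\sqrt{2v})^2\le|\operatorname{Im}v|$,

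$$|\psi(v)|\le C\exp\Big(C\sum_k|\operatorname{Im}v_k|-c\sum_k\operatorname{Re}v_k\Big). \tag{4.2}$$

Differentiation gives

$$-\partial_k\log\psi(v)=m(z_k)\,\big(H(z-\mu)\big)_k-m'(z_k). \tag{4.3}$$

An isolated attribute contributes a separate factor $\psi_k(v_k)$, and (4.3) becomes

$$-(\log\psi_k)'=H_{kk}+(H_{kk}-1)m'(z_k)-H_{kk}\mu_k\,m(z_k). \tag{4.4}$$

Call an attribute *flat* if it is isolated with $\mu_k=0$ and $\sigma_{kk}=1$. Its factor is $\psi_k(v)=e^{-v}$, which has period $2\pi i$. For an isolated attribute that is not flat, put

$$\chi_k(v)=\frac{\psi_k(v+2\pi i)}{\psi_k(v)}-1.$$

Integrating (4.4) shows that, as $|v|\to\infty$,

$$\chi_k(v)\sim(\text{nonzero constant})\cdot v^{-\beta_k}. \tag{4.5}$$

Here $\beta_k=0$ if $H_{kk}$ is not an integer. If it is an integer, then $\beta_k=1/2$ when $\mu_k\ne0$ and $\beta_k=1$ when $\mu_k=0$.

#### 4.3.2 Winding around the Hyperplanes

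For $s\in(0,\infty)^A$, $n\in\mathbb Z^{\mathcal H}$ and large $L$, define

$$\omega_k=L+\log w_k(s)+2\pi i\,n_{h(k)},\qquad x_k(u)=\frac{e^{-L}u_k}{w_k(s)},\qquad S(u)=e^L\,s\cdot\vartheta(x(u)).$$

The polynomial $S(u)-\sum_ku_k$ has only terms of degree at least two, with coefficients $O(e^{-L})$. For a function $G$, put

$$I[G]=\int_{[0,L^2/K]^K}G(u)\,\psi(\omega-\log u)\,\frac{du}{u_1\cdots u_K},$$

where the logarithm is taken coordinatewise.

**Lemma 4.** *Fix $s$ and a pair $(R,\bar R)$ from Lemma 3. As $L\to\infty$ with $n=O(L)$,*

$$I\big[R(x(u))e^{-S(u)}\big]-\bar I\big[\bar R(\bar x(u))e^{-\bar S(u)}\big]=O(e^{-cL^2}).$$

*Proof.* By Lemma 3, the truncated transform

$$M(s)=\mathbb E\Big[R(x)\exp\big(-e^Ls\cdot\vartheta(x)\big)\,;\ e^Ls\cdot\vartheta(x)\le L^2\Big]$$

is the same in both models for all positive $s$. Substitute $x=x(u)$ and $u=r\xi$, with $\xi$ in the standard simplex. By (4.1), the event forces $u_k\le L^2$ for all $k$. For large $L$, the function $S$ is increasing in each variable on $[0,2KL^2]^K$. Hence

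$$M(s)=\int\!\!\int_0^{r(\xi)}R(x(r\xi))\,e^{-S(r\xi)}\,\psi\big(\omega-\log(r\xi)\big)\,\frac{dr}{r}\,\frac{d\xi}{\xi_1\cdots\xi_K}, \tag{4.6}$$

where $n=0$ and $r(\xi)$ is the root of $S(r\xi)=L^2$ within distance 1 of $L^2$.

The complement of the hyperplanes in $\mathbb C^A$ is connected. For each $h\in\mathcal H$, choose a loop in this complement, based at $s$, that winds once around $h$ and zero times around the other hyperplanes. Such a loop travels close to a point lying on $h$ alone, circles $h$, and returns. Let $U$ be a connected open neighborhood of these loops whose closure is compact and avoids the hyperplanes. On the universal cover $\tilde U$, the functions $\log w_k$ are holomorphic with bounded real parts.

The coefficient bound for $S$ is uniform on $U$. By Rouché's theorem, for all large $L$ the root $r(\xi)$ is unique, continuous in $\xi$ and holomorphic on $U$. Take the inner path in (4.6) along $[0,L^2]$ and then straight to $r(\xi)$. All arguments of $\psi$ have real part at least $L/2$. By (4.2), the integral converges locally uniformly on $\tilde U$. Thus $M$ and $\bar M$ extend holomorphically to $\tilde U$. They agree on a real open set, so they agree everywhere. The threshold for $L$ does not depend on the sheet of $\tilde U$.

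Traversing the loop for each $h$ exactly $n_h$ times leads to a point above $s$ at which (4.6) holds with the stated $\omega$. On the part of the integration domain outside $[0,L^2/K]^K$, we have $\operatorname{Re}S\ge L^2/K-2$. Also, (4.2) bounds $|\psi|$ by $e^{CL}\prod_k|u_k|^c$. This part therefore contributes $O(e^{-cL^2})$ in each model. ∎

#### 4.3.3 Asymptotics on Distant Sheets

Fix $\eta\in\mathbb R^{\mathcal H}$ and take $n_h=\lfloor\eta_hL/2\pi\rfloor$. Then $z(\omega_k)\sim\sqrt{2L}\,\tau_k$, where $\tau_k=\sqrt{1+i\eta_{h(k)}}$. Put

$$\gamma_k=\frac{(H\tau)_k}{\tau_k}. \tag{4.7}$$

For an isolated attribute, $\gamma_k=H_{kk}>0$. For any other attribute, $\gamma_k$ is a nonconstant analytic function of $\eta$. Call $\eta$ *admissible* if $\gamma_k\notin\mathbb Z$ for every non-isolated attribute of either model. Admissible vectors form a dense open set, and for them no $\gamma_k$ is zero. The $\tau_k$ vary independently along arcs, so a rational function of $\tau$ that vanishes for an open set of $\eta$ vanishes identically.

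The exponents $\gamma_k$ may have negative real parts. We handle this by the contour regularization familiar from hypergeometric integrals (Aomoto and Kita, 2011). Let $\Delta$ be the product, over all non-flat attributes $k$, of the forward difference operators in $n_{h(k)}$. Define

$$\Psi=\psi(\omega)\ \prod_k\Gamma(\gamma_k)\prod_{k\text{ not isolated}}\big(e^{-2\pi i\gamma_k}-1\big)\prod_{k\text{ isolated, not flat}}\chi_k(\omega_k).$$

For admissible $\eta$, we have $|\Psi|\ge e^{-CL}$ for large $L$.

**Lemma 5.** *Let $\eta$ be admissible and let $G$ be a multi-affine polynomial. Let $G_L$ be entire functions, not depending on $n$, such that $G_L(u)\to G(u)e^{-\sum u_k}$ pointwise and*

$$|G_L(u)|\le C(1+|u|)^Ce^{-\sum\operatorname{Re}u_k}\qquad\text{when }\max_k|u_k|\le L^2.$$

*Then $\Delta I[G_L]/\Psi\to G(\gamma)$.*

*Proof.* Increasing $n_{h(k)}$ by one replaces $\log u_k$ by $\log u_k-2\pi i$. For non-isolated $k$, the difference is therefore an integral that runs from $L^2/K$ to 0 with argument 0 and returns with argument $-2\pi$. By (4.2), the integral over a small circle around 0 tends to zero. Cauchy's theorem lets us replace the part of the path inside the unit disc by the clockwise unit circle.

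On the new contour, $\omega_k-\log u_k=\omega_k+O(\log L)$. For non-isolated $k$, the expression (4.3) involves only non-isolated coordinates. It therefore tends to $\gamma_k$ uniformly in this range.

For isolated $k$, keep the real interval. The difference operator, if present, multiplies the integrand by $\chi_k(\omega_k-\log u_k)$. By (4.5), the ratio of this factor to $\chi_k(\omega_k)$ is bounded and tends to one pointwise. The expression (4.4) tends to $\gamma_k>0$ uniformly on $\operatorname{Re}v_k\ge L/2$.

Integrating the logarithmic derivatives gives, on the product of these paths,

$$\frac{\psi(\omega-\log u)}{\psi(\omega)}=\prod_k u_k^{\gamma_k+o(1)},$$

with uniform $o(1)$. The non-isolated variables stay away from zero and the isolated ones have positive exponents, so dominated convergence applies.

For $G=1$, each isolated variable contributes $\Gamma(\gamma_k)$. Each other variable contributes Hankel's integral $(e^{-2\pi i\gamma_k}-1)\Gamma(\gamma_k)$. An extra factor $u_k$ multiplies either value by $\gamma_k$. Linearity in $G$ completes the proof. ∎

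### 4.4 Step 3: Identification of $K$ and $(\mu,\Sigma)$

Fix an admissible $\eta$. Lemma 5 gives $\Delta I[e^{-S}]\sim\Psi$.

Suppose the hyperplane of some non-flat attribute of the first model does not belong to a non-flat attribute of the second. Then $\bar I[e^{-\bar S}]$ does not depend on the corresponding $n_h$, so $\Delta\bar I[e^{-\bar S}]=0$. Since $|\Psi|\ge e^{-CL}$, this contradicts Lemma 4. By symmetry, the two models have the same operator $\Delta$. Lemmas 4 and 5 now give

$$\Psi/\bar\Psi\to1\qquad\text{for every positive }s. \tag{4.8}$$

Compare two positive vectors $s$ and $s'$ with the same $\eta$. By (4.3) and (4.5),

$$\Psi(s)/\Psi(s')\to\prod_k\big(w_k(s)/w_k(s')\big)^{-\gamma_k}.$$

So (4.8) implies that $\prod_kw_k^{\gamma_k}\prod_l\bar w_l^{-\bar\gamma_l}$ is constant in $s$. Logarithmic differentiation yields the rational identity

$$\sum_k\gamma_k\frac{dw_k}{w_k}=\sum_l\bar\gamma_l\frac{d\bar w_l}{\bar w_l}.$$

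All coefficients are nonzero, and the poles on each side are distinct. Thus $K=\bar K$ and, after relabeling,

$$\bar w_k=\kappa_kw_k\ \text{ with }\kappa_k>0,\qquad \bar\gamma_k=\gamma_k. \tag{4.9}$$

The relabeling matches hyperplanes, so it does not depend on $\eta$. Comparing supports shows that $Q$ and $\bar Q$ agree on $A$. If they were equal from the start, the relabeling is the identity.

By (4.7), $H\tau=\bar H\tau$ for all admissible $\eta$. Hence $\Sigma=\bar\Sigma$.

Finally, $\bar\omega_k=\omega_k+\log\kappa_k$, so

$$\bar\psi(\bar\omega)/\bar\psi(\omega)\to\prod_k\kappa_k^{-\gamma_k}. \tag{4.10}$$

Together with (4.5) and (4.8), this gives $\log|\psi(\omega)/\bar\psi(\omega)|=O(\log L)$. The left side equals $(\mu-\bar\mu)^TH\operatorname{Re}z(\omega)$ plus a constant. Dividing by $\sqrt{2L}$ gives $(\mu-\bar\mu)^TH\operatorname{Re}\tau=0$. As $\eta$ varies, $\operatorname{Re}\tau$ covers an open set. Hence $\mu=\bar\mu$.

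### 4.5 Step 4: Identification of the Item Parameters

We now have $\psi=\bar\psi$. Case (c) with $K=1$ is covered by case (a), so assume $K\ge2$ in case (c).

**Lemma 6.** *If the correlation graph is connected, no nonzero homogeneous polynomial vanishes at $\gamma$ for all admissible $\eta$.*

*Proof.* Such a polynomial would vanish at $t\gamma(\tau)$ for all real $t$ and all $\tau\in(0,\infty)^K$. We show that these points contain an open set.

Let $D_{kl}=\partial\gamma_k/\partial\log\tau_l$. The matrix $(\tau_k^2D_{kl})$ has off-diagonal entries $H_{kl}\tau_k\tau_l$ and zero row and column sums. By the matrix-tree theorem, its principal minors of order $K-1$ equal

$$\pm\sum_{T}\prod_{\{k,l\}\in T}H_{kl}\tau_k\tau_l,$$

where $T$ runs over the spanning trees of the connected graph of $H$. Put $\tau_k=b^{2^k}$. The edge exponents $2^k+2^l$ are distinct, so the spanning tree with the largest total exponent is unique. The sum is therefore nonzero for large $b$.

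At such a point, the range of $D$ is the hyperplane $\{v:\sum_k\tau_k^2v_k=0\}$. It does not contain $\gamma$, because $\sum_k\tau_k^2\gamma_k=\tau^TH\tau>0$. Thus $(t,\tau)\mapsto t\gamma(\tau)$ has rank $K$ at $t=1$. ∎

#### 4.5.1 The Items in $A$

We show that $\vartheta=\bar\vartheta$ in each case.

*Case (a).* A PM-DINA item is determined by its row of $Q$ and the values $\theta_j(\mathbf 0)$ and $\theta_j(\mathbf 1)$. These have been identified for $j\in A$.

*Case (b).* For every real $s$, the largest point in the support of $s\cdot\vartheta(x)$ is $\sum_k\max(w_k(s),0)$. Hence $\sum_k(1-\kappa_k)\max(w_k,0)\equiv0$. The functions $\max(w_k,0)$ have their kinks on distinct hyperplanes, so every $\kappa_k$ equals one. Since $\vartheta$ and $\bar\vartheta$ are linear, they agree.

*Case (c).* No attribute is isolated, so (4.8) and (4.10) give $\prod_k\kappa_k^{\gamma_k}=1$. The Laurent polynomial $\sum_k\gamma_k(\tau)\log\kappa_k$ is then locally constant in $\eta$, hence constant. Its coefficient of $\tau_l/\tau_k$, for $l\ne k$, is $H_{kl}\log\kappa_k$. Thus every $\kappa_k$ equals one. The maps $\vartheta$ and $\bar\vartheta$ have the same linear part, and $I=\bar I$.

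Suppose $\vartheta\ne\bar\vartheta$. Choose a positive $s$ with $s\cdot(\bar\vartheta-\vartheta)\neq0$, and let $W$ be the lowest nonzero homogeneous part of this polynomial. It has degree $r\ge2$. The functions

$$G_L=e^{(r-1)L}\big(e^{-S}-e^{-\bar S}\big)$$

satisfy Lemma 5 with $G(u)=W(u_1/w_1(s),\dots,u_K/w_K(s))$. Lemma 4 gives $\Delta I[G_L]/\Psi\to0$. So $G(\gamma)=0$ for every admissible $\eta$, which contradicts Lemma 6.

#### 4.5.2 The Remaining Items

In all three cases we now have $S=\bar S$ and $I=\bar I$. Suppose $\theta_j\ne\bar\theta_j$ for some item, and take $(R,\bar R)=(\theta_j,\bar\theta_j)$, written in the variable $x$. Let $W$ be the lowest nonzero homogeneous part of $R-\bar R$, of degree $r$. Apply Lemmas 4 and 5 to $G_L=e^{rL}(R-\bar R)(x(u))\,e^{-S(u)}$. This gives

$$W\big(\gamma_1/w_1(s),\dots,\gamma_K/w_K(s)\big)=0 \tag{4.11}$$

for all positive $s$ and admissible $\eta$. In case (c), this contradicts Lemma 6.

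In cases (a) and (b), a response function is determined by its value and gradient at $d=\mathbf 1$, so $r\le1$. If $r=0$, then (4.11) is impossible. If $r=1$, it is a nontrivial linear relation among the functions $1/w_k$, which is impossible because their poles are distinct.

Thus $\Theta=\bar\Theta$, and (M) gives $Q=\bar Q$. This proves Theorem 1. ∎

### 4.6 Tests with Pure Items

In this subsection and the next, $Q$ is known and only the basic constraints are imposed. We first show that the substitution of Section 3.4 is the only possible ambiguity.

**Lemma 7.** *Suppose every attribute has at least two pure items. If attribute $k$ has exactly two, suppose also that $d_k$ is correlated with $\theta_l(d)$ for some further item $l$. Then there are $a_k\in\mathbb R$ and $b_k>0$ such that $\tilde d_k=a_k+b_k\bar d_k$ satisfies $\bar\theta_j(\bar d)=\theta_j(\tilde d)$ for all $j$.*

*Proof.* Choose $a_k,b_k$ so that the identity holds for one pure item $i$ of attribute $k$. For another pure item $j$ of $k$, there is an item $l\notin\{i,j\}$ with $\operatorname{Cov}(y_i,y_l)\ne0$. In both models, the ratio of the slopes of items $j$ and $i$ is $\operatorname{Cov}(y_j,y_l)/\operatorname{Cov}(y_i,y_l)$. The means then fix the intercept, so the identity holds for all pure items. By (2.1), $d$ and $\tilde d$ have the same moments of degree at most two in each variable.

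For any other item, write $\bar\theta_j(\bar d)=\tilde\theta_j(\tilde d)$. For every multi-affine $W$,

$$\mathbb E[\theta_j(d)W(d)]=\mathbb E[\tilde\theta_j(\tilde d)W(\tilde d)]=\mathbb E[\tilde\theta_j(d)W(d)].$$

The first equality uses (2.1), and the second uses the matching moments. Taking $W=\theta_j-\tilde\theta_j$ gives $\theta_j=\tilde\theta_j$. ∎

Write $d_k=f_k(Z_k)$ and $\tilde d_k=\bar f_k(\bar Z_k)$. Here $f_k,\bar f_k$ are increasing sigmoids, and $Z,\bar Z$ are standardized Gaussian vectors with correlations $\rho_{kl},\bar\rho_{kl}$. The vectors $d$ and $\tilde d$ share every moment whose degree in each variable is at most the number of pure items of that attribute.

To prove identifiability, it suffices to show $f_k=\bar f_k$ for all $k$. Indeed, this gives $a_k=0$ and $b_k=1$, hence $\Theta=\bar\Theta$. It also identifies $\mu_k$ and $\sigma_{kk}$, and (3.1) identifies the correlations.

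*Proof of Theorem 2.* With four pure items per attribute, $f_k(Z)$ and $\bar f_k(Z)$ have four equal moments. Lemma 1 gives $f_k=\bar f_k$.

Conversely, suppose attribute $k$ has at most three pure items. Take $\Sigma$ diagonal, give the pure items probabilities in $(0,1)$, and let no other item depend on $d_k$. Proposition 1 applies. ∎

### 4.7 A Relaxation under Latent Dependence

Gu (2024) showed that dependence among binary attributes can replace a third item. In PM-CDMs, dependence carries the scale of one attribute to its entire connected component.

**Theorem 3.** *Suppose every attribute has at least two pure items. Then the model is identifiable at every point where each component of the correlation graph contains an attribute with at least four pure items.*

Thus $2K+2$ items suffice whenever the graph is connected.

*Proof.* Lemma 7 applies, because an attribute with only two pure items has a neighbor. By (3.1), the two models have the same graph. In each component choose a root with four pure items. Lemma 1 identifies its sigmoid. We prove $f_l=\bar f_l$ by induction on the distance from the root.

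Suppose $V$ is standard normal and jointly Gaussian with $Z_l$, with correlation $\rho\ne0$. Then

$$F(t)=\mathbb E[d_l\mid V=t]=\Phi\bigg(\frac{\mu_l+\sqrt{\sigma_{ll}}\,\rho t}{\sqrt{1+\sigma_{ll}(1-\rho^2)}}\bigg)$$

is a sigmoid with the same range as $f_l$. Define $\bar F$ likewise from $\tilde d_l$ and a variable $\bar V$. It suffices to choose $V,\bar V$ so that $F=\bar F$. In that case $f_l-\bar f_l$ vanishes at both $\pm\infty$, and two equal moments force $f_l=\bar f_l$ by Lemma 1.

For the choices below, suppose $F\ne\bar F$, and let $t_1,\dots,t_r$ be the sign changes of $F-\bar F$. We have $r\le3$ by Lemma 1, and $r\ge1$ because the means agree.

*Distance one.* Let $k$ be the root and take $V=Z_k$, $\bar V=\bar Z_k$. The matching moments give $\mathbb E[p(f_k(V))(F-\bar F)(V)]=0$ whenever $\deg p\le3$. The choice $p(x)=\prod_a(x-f_k(t_a))$ makes the integrand of one sign, a contradiction.

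*Distance at least two.* Let $i,k,l$ be the last three vertices of a shortest path from the root. Then $\rho_{il}=\bar\rho_{il}=0$. By induction and (3.1), $\rho_{ik}=\bar\rho_{ik}=:\rho\ne0$. Define $V$ by

$$Z_k=\rho Z_i+\sqrt{1-\rho^2}\,V,$$

and define $\bar V$ likewise. Then $Z_i$ is independent of $(V,Z_l)$, and $V$ is correlated with $Z_l$. For $\deg p\le2$, we have $\mathbb E[p(d_i)d_kd_l]=\mathbb E[T_p(V)F(V)]$, where

$$T_p(t)=\mathbb E\Big[p(f_i(Z_i))\,f_k\big(\rho Z_i+\sqrt{1-\rho^2}\,t\big)\Big].$$

The function $T_p$ is the same in both models. Hence, for every constant $b$,

$$\mathbb E\big[(b+T_p(V))(F-\bar F)(V)\big]=0. \tag{4.12}$$

Up to a positive factor, $T_p'(t)$ equals $\int p(f_i(z))\,e^{\nu tz}g(z)\,dz$, where $g$ is a Gaussian density and $\nu=-\sigma_{kk}\rho\sqrt{1-\rho^2}\ne0$. For $p\ne0$, this transform has at most $\deg p$ real zeros, counted with multiplicity. This is Laguerre's rule: multiplying by $e^{-\nu tz_0}$ and differentiating removes a sign change $z_0$ from the integrand, and Rolle's theorem completes the induction.

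Consequently, if $\deg p\le r-1$ and $(b,p)\ne0$, then $b+T_p$ has at most $r$ zeros counted with multiplicity. These pairs form a space of dimension $r+1$, so some nonzero pair gives zeros at $t_1,\dots,t_r$. The zeros are simple and there are no others. The integrand in (4.12) then has one sign, a contradiction. ∎

## 5 Applications

### 5.1 Short Additive and PM-DINA Tests

Under (M), multi-attribute items can supply part of the four items needed for each attribute. This gives counterparts of the three-item condition of Xu (2017).

**Corollary 2.** *Let $Q$ be known and impose (M). Consider the additive model with at least two pure items per attribute, or the PM-DINA model with at least three. The model is globally identifiable if and only if every attribute is required by at least four items.*

*Proof.* Necessity follows from Proposition 1. In the PM-DINA case, an attribute with only three items has only pure items, so the curve stays within the model.

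For sufficiency in the additive model, note that Lemma 7 applies. Indeed, $d_k$ is correlated with a pure item of any neighbor and, if $k$ is isolated, with every item that requires it. Let $\mathcal W$ be the space of polynomials with the same expectation at $d$ and $\tilde d$. Let $\mathcal P$ be the polynomials of degree at most two in each variable.

Reserve two pure items per attribute, and let $j,j'$ be two further items requiring $k$. By (2.1), $\mathcal W$ contains $\mathcal P$, $\theta_j\mathcal P$ and $\theta_j\theta_{j'}\mathcal P$. Expanding $d_k^2\theta_j$ and $d_k^2d_l\theta_j$ shows that it contains $d_k^3$ and $d_k^3d_l$ for $l\ne k$. Expanding $d_k^2\theta_j\theta_{j'}$ then shows that it contains $d_k^4$. Lemma 1 gives $f_k=\bar f_k$.

In the PM-DINA model, only an attribute $k$ with exactly three pure items needs attention. Some multi-attribute item $j$ requires it. By Lemma 7, $\theta_j(\tilde d)$ must have DINA form in $\bar d$. The coefficient of $\prod_{l\ne k}\bar d_l^{\,q_{jl}}$ must therefore vanish, which forces $a_k=0$. So $f_k-\bar f_k$ vanishes at $-\infty$, and three equal moments suffice in Lemma 1. ∎

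### 5.2 Examples of Real $Q$-Matrices

We consider the two tests analyzed by Shang et al. (2021), using the $Q$-matrices printed in Wu et al. (2026).

The grammar section of the Examination for the Certificate of Proficiency in English has three attributes, with five, four and ten pure items. The four pure items for cohesive form are items 2, 8, 23 and 24. By Theorem 2, the PM-GDINA model and all its submodels are globally identifiable for this test.

The fraction subtraction test has eight attributes, six of which have no pure item. Attribute 6 is required only by items 1 and 18. By Proposition 1, the 20-item PM-GDINA model is not globally identifiable, even under (M). However, the eight columns are distinct and nonzero. By Corollary 1, adding enough items of the existing types makes the PM-DINA and additive models globally identifiable under (M). No such lengthening identifies the binary DINA model with free class probabilities.

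## 6 Discussion

We have given necessary and sufficient conditions for global identifiability of PM-CDMs in two settings. With enough items of each type, distinct nonzero columns are all that the PM-DINA and additive models need, and the latent structure is recovered along with the parameters. At arbitrary test length and under the basic constraints alone, the condition is four pure items per attribute. The fourth item reflects the four unknowns of each mastery scale: its two endpoints, and the mean and variance of its Gaussian score.

These conclusions depend on the Gaussian copula model. As Section 3.4 shows, it is this assumption that separates partial mastery from guessing and slipping. Theorem 1 also reads the parameters from the behavior of the law near full mastery, so it says nothing about the sample size needed in practice.

Three questions remain open. Our argument gives no numerical upper bound on $n_0$, and Proposition 1 shows only that $n_0\ge4$. In the PM-GDINA model without pure items, we identify the item parameters only when the correlation graph is connected. Finally, we have not determined whether the five-item submodel of Wu et al. (2026) is identifiable at every point with $\sigma_{12}\ne0$.
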